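# Global Convergence of the Quadratically Constrained Kalman Filter

Claude

*Autonomous unpublished manuscript*

**This paper analyzes the conventional quadratically constrained Kalman filter, which projects its estimate onto the constraint surface and adds a residual-dependent rank-one term to its covariance. The system is taken to be linear and uniformly observable, with orthogonal dynamics that preserve a positive semi-definite quadratic constraint, and with a bounded, uniformly positive-definite process noise weight. It is proven that, without noise, the filter converges from every initial condition, although the constraint set is not convex. The error is $O(e^{-c\sqrt k})$. With scalar measurements this order cannot be improved in general, and disturbances of arbitrarily small energy can cause loss of track. A sufficiently large cap on the trace of the covariance removes both defects. The capped filter is globally exponentially stable under arbitrary noise, and its covariance bounds the error up to a factor whose mean is uniformly bounded in time and noise level. When every measurement matrix has uniformly full column rank, exponential stability holds without a cap, for any linear dynamics and any invariant closed constraint sets. In contrast, an alternative filter proposed for its better statistical consistency is shown to converge, in an example with exact measurements, to the antipode of the true state.**

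## I. Introduction

Many aerospace state estimates must satisfy a quadratic equality, the unit length of a sun vector [1] or of an attitude quaternion being the usual examples. The norm-constrained Kalman filter [2] enforces such an equality through the choice of gain. It was extended to general quadratic constraints in [3], and to continuous time in [4]. In [5], de Ruiter identified the constrained update with an orthogonal projection of the unconstrained one. As noted in [2, 5], the constrained gain depends on the current residual, so the matrix $P$ that is propagated is not the error covariance. For this reason, an alternative filter with a covariance tangent to the constraint surface was proposed in [5].

These works derive the filters one step at a time, and leave open whether they converge. The classical stability theory [6] relies on an upper bound for $P$, which fails here. Recursive estimators with projection are well understood for convex sets [7], because a suitably weighted projection cannot increase the error. Projection onto a quadric can increase it, and can return the estimate to the same wrong point indefinitely. The closest stability result appears to be [8], which treats a projected extended Kalman filter under the hypotheses of small initial error, small noise and a bounded Riccati solution. Global convergence can be obtained with a different architecture, in which an unconstrained observer runs in the ambient space and the constraint is imposed only on its output, as in [9]. Smooth observers whose state stays on the manifold, such as [10], are limited to almost global convergence by a topological obstruction [11]. No earlier global convergence result for the filter of [2, 3, 5] is known to the author.

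The objective of this paper is to supply such a result. The rank-one term that deprives $P$ of its statistical meaning turns out to be what makes the filter converge. It keeps the normalized error from increasing under projection, and it restores the uncertainty that an unsuccessful measurement would otherwise have removed. The main difficulty is that $P$ may then grow without bound, while the estimate may jump between distant points of the surface.

Section II states the filter and the assumptions. Section III contains the main contributions: global convergence (Theorem 1), sharpness of the rate and lack of robustness (Theorem 2), and two robust exponential stability results (Theorems 3 and 4). Section IV gives applications, treats the alternative filter of [5], and shows by example where Theorem 1 stops. Section V concludes, and the proofs are collected in the appendix.

## II. Problem Formulation

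Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|z\|_W^2=z^TWz$. Inequalities between symmetric matrices are in the semi-definite order. The symbols $c$ and $C$ denote positive constants that may change from line to line.

Consider the system

$$x_k=A_kx_{k-1}+w_k,\qquad y_k=H_kx_k+v_k, \tag{1}$$

with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The true state lies in

$$\mathcal M_k=\{z:z^TD_kz=\ell\},\qquad D_k=D_k^T\ge0,\quad D_k\ne0,\quad \ell>0. \tag{2}$$

The disturbances are arbitrary sequences compatible with (2). Given positive-definite weights $Q_k$ and $R_k$, their size is measured by

$$\varepsilon_k=\|w_k\|^2_{Q_k^{-1}}+\|v_k\|^2_{R_k^{-1}}.$$

**Algorithm 1**

Choose $\hat x_0\in\mathcal M_0$, $P_0>0$, and a cap $T$ with $\operatorname{tr}P_0\le T\le\infty$. For $k\ge1$:

1. Compute $\hat x_k^-=A_k\hat x_{k-1}$ and $P_k^-=A_kP_{k-1}A_k^T+Q_k$.

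2. Compute $\nu_k=y_k-H_k\hat x_k^-$, $S_k=H_kP_k^-H_k^T+R_k$ and $K_k=P_k^-H_k^TS_k^{-1}$. Set
$$u_k=K_k\nu_k,\qquad \hat x_k^u=\hat x_k^-+u_k,\qquad P_k^u=P_k^--K_kS_kK_k^T.$$

3. Let $\hat x_k$ be any point of $\mathcal M_k$ nearest to $\hat x_k^u$. With $d_k=\hat x_k-\hat x_k^u$ and $r_k=\nu_k^TS_k^{-1}\nu_k$, set
$$\tilde P_k=P_k^u+d_kd_k^T/r_k. \tag{3}$$

4. Set $P_k=\min\{1,T/\operatorname{tr}\tilde P_k\}\,\tilde P_k$.

It is always assumed that $A_k\mathcal M_{k-1}\subset\mathcal M_k$. Hence $r_k=0$ implies $d_k=0$, and the last term in (3) is then omitted.

For $T=\infty$, Algorithm 1 is the conventional filter. Equation (3) follows from Eqs. (57) and (68) of [5], and $D_k=I$ gives the filter of [2]. Step 3 is a quadratically constrained least squares problem [12], which is assumed to be solved exactly. Scaling the covariance to limit its trace, as in Step 4, is a familiar device in recursive identification [7].

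**Assumption 1**

Each $A_k$ is orthogonal, and $A_k^TD_kA_k=D_{k-1}$.

For the norm-constrained filter this says only that the dynamics preserve the constraint, since a linear map of the sphere into itself is orthogonal.

**Assumption 2**

There are positive constants $q,\bar q,\alpha,\beta$ and an integer $L$ such that $qI\le Q_k\le\bar qI$, $H_k^TR_k^{-1}H_k\le\beta I$, and

$$\sum_{j=k+1}^{k+L}\Phi_{j,k}^TH_j^TR_j^{-1}H_j\Phi_{j,k}\ge\alpha I,\qquad \Phi_{j,k}=A_j\cdots A_{k+1}, \tag{4}$$

for all $k$.

The problem is to determine the behavior of the error and the normalized error,

$$e_k=x_k-\hat x_k,\qquad V_k=e_k^TP_k^{-1}e_k,$$

for arbitrary initial conditions. By *system constants* are meant $n,m,D_0,\ell$ and the constants in Assumption 2.

Under Assumption 1, the state may be rotated by $\Phi_{k,0}^T$ and the measurement whitened. This gives $A_k=I$, $R_k=I$, $D_k=D$ and $\mathcal M_k=\mathcal M$, and these coordinates are used whenever Assumption 1 is in force. The unit normal to $\mathcal M$ at $z$ is $\hat n(z)=Dz/\|Dz\|$, and $\|Dz\|$ is bounded away from zero on $\mathcal M$. For $z,z'\in\mathcal M$ one has $2z^TD(z'-z)=-\|z'-z\|_D^2$. Consequently, there is a $\kappa>0$ such that

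$$|\hat n(z)^T(z'-z)|\le\tfrac\kappa2\|z'-z\|^2,\qquad z,z'\in\mathcal M. \tag{5}$$

## III. Main Results

The analysis rests on the two quantities $V_k$ and $\operatorname{tr}P_k$. Define

$$e_k^-=x_k-\hat x_k^-,\qquad \xi_k=(P_k^-)^{-1}e_k^-,\qquad V_k^-=\xi_k^Te_k^-,\qquad \tilde V_k=e_k^T\tilde P_k^{-1}e_k.$$

**Proposition 1**

For any matrices $A_k$ and any invariant closed sets $\mathcal M_k$,

$$V_k^-\le V_{k-1}+\|w_k\|^2_{Q_k^{-1}}-\|w_k-Q_k\xi_k\|^2_{Q_k^{-1}}, \tag{6}$$

$$\max\{\tilde V_k,r_k\}\le V_k^-+\|v_k\|^2_{R_k^{-1}}. \tag{7}$$

**Proof** See Appendix A 1.

For $T=\infty$ this gives $V_k\le V_0+\sum_{j\le k}\varepsilon_j$. Thus $P_k$ retains the set-membership interpretation that it has in the unconstrained filter [13]. This does not imply convergence, because $V_k$ can decrease merely through the growth of $P_k$.

To follow that growth, define

$$a_k=u_k/\sqrt{r_k},\qquad b_k=-d_k/\sqrt{r_k},\qquad E_k=K_kS_kK_k^T-a_ka_k^T,$$

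with $a_k=b_k=0$ if $r_k=0$. Under Assumption 1,

$$P_k^-=P_k^u+E_k+a_ka_k^T,\qquad \tilde P_k=P_k^u+b_kb_k^T,\qquad \hat x_k-\hat x_{k-1}=\sqrt{r_k}\,(a_k-b_k). \tag{8}$$

The trace removed by the correction is

$$\tau_k=\operatorname{tr}P_k^--\operatorname{tr}\tilde P_k=\operatorname{tr}E_k+\|a_k\|^2-\|b_k\|^2.$$

**Proposition 2**

Under Assumption 1, $E_k\ge0$ and $\|b_k\|\le\|a_k\|$, so that $\tau_k\ge0$. If $\|u_k\|\le1/(2\kappa)$, then also $\|a_k-b_k\|^2\le2\tau_k$.

**Proof** See Appendix A 2.

The mechanism can be seen for $\mathcal M=\{-1,1\}$ with exact measurements of the state. While the gain is below $1/2$, a wrong estimate is projected back onto itself. Then $b_k=a_k$, and the rank-one term cancels the covariance reduction. The covariance grows until the gain exceeds $1/2$, and the estimate escapes. In higher dimensions one must also exclude endless sequences of jumps that reduce neither $V_k$ nor the trace. The following key result does so.

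**Proposition 3**

Let Assumptions 1 and 2 hold, and set $N=2L$. For every $\Lambda>0$ there is a $p_*\ge1$, depending only on $\Lambda$ and the system constants, with the following property. Suppose that $p$ is finite and

$$\max\{p_*,\operatorname{tr}P_k\}\le p\le T,\qquad V_k>0,\qquad \sum_{j=k+1}^{k+N}\varepsilon_j\le V_k/p^2.$$

Then

$$\sum_{j=k+1}^{k+N}\tau_j\ge\Lambda\qquad\text{or}\qquad V_{k+N}\le(1-\Lambda/p)V_k. \tag{9}$$

**Proof** See Appendix A 3.

Because $\Lambda$ is arbitrary, either alternative outweighs the growth of the trace caused by $Q_k$. This leads to the main convergence result.

**Theorem 1** Let Assumptions 1 and 2 hold, with $T=\infty$ and $w_k=v_k=0$. There is a $c>0$, depending only on the system constants, such that for every $x_0,\hat x_0\in\mathcal M_0$, every $P_0>0$, and every choice of nearest points,

$$\|e_k\|=O\big(e^{-c\sqrt k}\big).$$

**Proof** See Appendix A 4.

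No initial condition is excluded. This is compatible with [11], since the nearest-point map is discontinuous.

### A. Sensitivity Analysis

The unconstrained Kalman filter converges exponentially under the same assumptions. The slower rate in Theorem 1 is nevertheless a property of the constrained filter itself.

**Theorem 2** Let Assumption 2 hold with $T=\infty$, $A_k=D_k=I$, $\ell=1$, $n\ge2$, $m=1$ and $R_k=1$. Consider a noise-free run with true state $x$, in which $|H_kx|\ge h_0>0$ and $\nu_k\ne0$ for all $k$. Then:

1. There is a $C$ such that $\|e_k\|\ge e^{-C\sqrt k}$ for all large $k$.

2. Let $\eta>0$. For every sufficiently large $k_0$, there is a process disturbance that vanishes for $k\le k_0$, keeps the state on the sphere, satisfies $\sum_k\|w_k\|^2\le\eta$, and produces $\|e_k\|\ge h_0/(4\sqrt\beta)$ at some $k>k_0$.

**Proof** See Appendix A 5.

Such runs exist from every $\hat x_0\ne\pm x$. If $\hat x_{k-1}\neq\pm x$, then $\nu_k\ne0$ and $\hat x_k^u\notin\operatorname{span}\{x\}$ for all $H_k$ outside a proper algebraic set. It therefore suffices to perturb slightly, one step at a time, any sequence that satisfies the other hypotheses.

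The cause of the slow rate is that the radial variance grows like $k$, while the tangential variance is $O(\sqrt k)$. The Kalman correction becomes nearly radial, and the projection discards it. Convergence without robustness also occurs for unconstrained Kalman filters of unstabilizable systems [14]. Here it occurs even though $Q_k\ge qI$.

### B. Covariance Analysis

Both defects are removed by Step 4 of Algorithm 1.

**Theorem 3** Let Assumptions 1 and 2 hold. There is a $T_*$, depending only on the system constants, such that for each finite $T\ge T_*$ there are $C$ and $\gamma\in(0,1)$ for which

$$\frac{\|e_k\|^2}{T}\le V_k\le C\gamma^kV_0+C\sum_{j=1}^k\gamma^{k-j}\varepsilon_j. \tag{10}$$

This holds for all initial conditions of Algorithm 1 and all disturbances compatible with (2).

**Proof** See Appendix A 6.

Now let the disturbances be random, with $\mathbb E[w_kw_k^T]\le Q_k$ and $\mathbb E[v_kv_k^T]\le R_k$ for deterministic weights. They need not be Gaussian, white, or independent of the state. Then $\mathbb E\,\varepsilon_k\le n+m$, and (10) gives

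$$e_ke_k^T\le V_kP_k,\qquad \mathbb E\,V_k\le C\gamma^k\,\mathbb E\,V_0+\frac{C(n+m)}{1-\gamma}. \tag{11}$$

Multiplying $Q_k,R_k,P_0$ and $T$ by a common factor $\sigma^2$ leaves the estimates unchanged and multiplies $P_k$ by $\sigma^2$. Therefore, the same $C$ and $\gamma$ serve at every noise level. By Markov's inequality, a fixed enlargement of the ellipsoid defined by $P_k$ is a confidence region at any prescribed level, for every $k$ and $\sigma$, provided $\mathbb E\,V_0$ is bounded. This is consistency up to a constant factor, and no claim is made that $P_k$ equals the covariance. The threshold $T_*$ comes from a compactness argument and is not explicit.

If each measurement determines the state, neither the cap nor any structure on the constraint is needed.

**Theorem 4** Let $\mathcal M_k$ be arbitrary closed sets containing $x_k$, and let $A_k$ be arbitrary matrices with $A_k\mathcal M_{k-1}\subset\mathcal M_k$. Suppose that $T=\infty$, $Q_k\ge qI$ and $\alpha I\le H_k^TR_k^{-1}H_k\le\beta I$. Then there are $C$ and $\gamma\in(0,1)$, depending only on $q,\alpha,\beta$, such that

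$$V_k\le\gamma V_{k-1}+C\varepsilon_k,\qquad \|e_k\|^2\le C(V_{k-1}+\varepsilon_k).$$

**Proof** See Appendix A 7.

The proofs of Theorems 1 and 3 use only three properties of $\mathcal M$: inequality (5), Lipschitz continuity of the normal line, and compactness modulo a subspace along which $\mathcal M$ is invariant. These theorems therefore hold equally for any compact $C^2$ hypersurface, or the product of one with a Euclidean space, that is carried along by orthogonal $A_k$.

## IV. Aerospace Applications

### A. Direction and Attitude Estimation

Let $x_k$ be the unit sun vector in body coordinates, and let $A_k$ be the rotation obtained from rate gyros. With cosine-type coarse sun sensors [1], the rows of $H_k$ are the normals of the illuminated sensors, padded with zeros. Assumption 1 holds. Condition (4) requires these normals, referred to a common frame, to span $\mathbb R^3$ uniformly over each window. Theorems 1 and 3 then apply, even if only one sensor is illuminated at a time.

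For an ellipsoidal constraint with $D_k$ uniformly bounded and positive-definite, any dynamics satisfying $A_k^TD_kA_k=D_{k-1}$ become orthogonal in the coordinates $D_k^{1/2}x_k$. Theorems 1 and 3 thus cover the norm-constrained filter in those coordinates, which is the radial scaling in Eq. (70) of [5].

Theorem 4 covers the attitude matrix itself, with $\mathcal M_k=SO(3)\subset\mathbb R^9$, when three uniformly independent reference vectors are observed. The third may be the cross product of the other two. Models that are nonlinear in the state, such as the quaternion and body-rate example in [5], are outside the scope of these results.

### B. The Alternative Formulation

The alternative filter of [5, Section IV.B] takes $\hat x_k$ to minimize

$$\|z-\hat x_k^-\|^2_{(P_k^-+\delta_kI)^{-1}}+\|y_k-H_kz\|^2_{R_k^{-1}} \tag{12}$$

over $\mathcal M_k$. It then reports a covariance $P_k\ge0$ satisfying $P_kD_k\hat x_k=0$. These two properties are enough to destroy global convergence.

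**Proposition 4**

On the unit circle, let $A_k=H_k=Q_k=I$ and $R_k=\operatorname{diag}\{1,4\}$, with exact measurements of $x=[0\ \ 1]^T$. Let $\delta_k\in[0,1]$ be arbitrary. If $\hat x_0$ is sufficiently close to $-x$ and $P_0$ is sufficiently small, then the alternative filter converges exponentially to $-x$.

**Proof** See Appendix A 8.

In the limit, this filter reports zero variance in the direction of an error of length two. For the same system, the conventional filter converges exponentially to $x$ from every initial condition, by Theorem 4.

### C. Limits of the Hypotheses

*1. Non-Orthogonal Dynamics*

Let $D=\operatorname{diag}\{1,0\}$, $\ell=1$, $A=\operatorname{diag}\{1,-2\}$, $H=[1\ \ 1]$, $Q=\operatorname{diag}\{4,1\}$, $R=1$ and $x_k=[1\ \ 0]^T$. This system is observable and preserves the constraint. For $0<|s|<1$, substitution shows that Algorithm 1 with $T=\infty$ has the noise-free solution

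$$\hat x_k=\begin{bmatrix}1\\(-1)^ks\end{bmatrix},\qquad P_k=\begin{bmatrix}4j&-j-\frac12\\-j-\frac12&j+1\end{bmatrix},\qquad j=k+1.$$

Indeed, $S_k=12j$ and $K_k=[\tfrac12-\tfrac1{12j}\ \ \tfrac12]^T$, and the projection cancels the first component of the correction, as in a consider filter [15]. Arbitrarily small errors persist, so orthogonality cannot simply be dropped from Theorem 1.

*2. Two Constraints*

Let $\mathcal M=\{z\in\mathbb R^2:z_1^2=z_2^2=1\}$, $A=Q=P_0=I$, $R=1$ and $H_k=[1\ \ 2(-1)^k]$. Take $T=\infty$, $x=[1\ \ 1]^T$ and $\hat x_0=[-1\ \ 1]^T$, without noise. If $P_k^-=pI$, then $u_k=2pH_k^T/(5p+1)$, whose components are smaller than one in magnitude. The projection returns $\hat x_0$, and $P_k=P_k^-$. The estimate never moves, so Theorem 1 does not extend to two simultaneous quadratic constraints.

## V. Conclusions

The conventional quadratically constrained Kalman filter has been shown to converge globally, in the absence of noise, for uniformly observable linear systems with orthogonal constraint-preserving dynamics and a bounded, uniformly positive-definite process noise weight. Its residual-dependent covariance term is responsible for this property, which the alternative filter with a tangent covariance lacks. With scalar measurements, the same term can make convergence subexponential and fragile. A sufficiently large cap on the trace restores exponential stability under arbitrary disturbances and yields error bounds that are uniform in time and noise level. With full-rank measurements no cap is required, and the constraint may be any invariant closed set.

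## APPENDIX A: MATHEMATICAL PROOFS

### 1. Proof of Proposition 1

The index $k$ is suppressed. Since $P^-\xi=Ae_{k-1}+w$, expanding the squares gives

$$\|e_{k-1}-P_{k-1}A^T\xi\|^2_{P_{k-1}^{-1}}+\|w-Q\xi\|^2_{Q^{-1}}=V_{k-1}+\|w\|^2_{Q^{-1}}-V^-,$$

which proves (6). Let $f=x-\hat x^u$ and $W=(P^u)^{-1}$. Completing the square in the Kalman update gives

$$V^-+\|v\|^2_{R^{-1}}=r+\|f\|_W^2.$$

This bounds $r$, and it proves (7) when $r=0$. For $r>0$, use $e=f-d$ and $\tilde P^{-1}=W-Wdd^TW/(r+d^TWd)$ to obtain

$$\tilde V=r+\|f\|_W^2-\frac{(r+d^TWf)^2}{r+d^TWd}.$$

Inequality (7) follows.

### 2. Proof of Proposition 2

The Cauchy–Schwarz inequality gives $u_ku_k^T\le r_kK_kS_kK_k^T$, so $E_k\ge0$. Since $\hat x_{k-1}\in\mathcal M$, one has $\|d_k\|\le\|u_k\|$. Let $s=\hat x_k-\hat x_{k-1}=u_k+d_k$. The vector $d_k$ is normal to $\mathcal M$ at $\hat x_k$, so (5) gives

$$\|u_k\|^2-\|d_k\|^2=\|s\|^2-2s^Td_k\ge(1-\kappa\|d_k\|)\|s\|^2.$$

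Division by $r_k$ proves the last claim, which is trivial if $r_k=0$.

### 3. Proof of Proposition 3

Propositions 1 and 2, together with $\operatorname{tr}P_{j-1}\le T$, give

$$V_j\le(1+n\bar q/T)\tilde V_j,\qquad \operatorname{tr}P_j\le\operatorname{tr}P_{j-1}+n\bar q-\tau_j. \tag{A1}$$

Suppose that the proposition is false. Then there is a sequence of windows, each re-indexed as $0,\dots,N$, with $p\to\infty$, for which the hypotheses hold and both alternatives in (9) fail. Write $V=V_0$.

*Step 1: a limiting system.* Apply (6), (7) and (A1) forward from $V_0$, and backward from $V_N>(1-\Lambda/p)V$. This shows that each $V_j$ and $V_j^-$ equals $V(1+O(1/p))$. Then (6) gives $\|\xi_j\|^2=O(V/p)$. With $f_j=x_j-\hat x_j^u$, the quantities

$$\frac{P_j}{p},\quad\frac{P_j^u}{p},\quad\frac{a_j}{\sqrt p},\quad\frac{b_j}{\sqrt p},\quad\frac{e_j}{\sqrt{pV}},\quad\frac{f_j}{\sqrt{pV}},\quad\sqrt{\frac pV}\,\xi_j,\quad\sqrt{\frac{r_j}{V}}$$

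are therefore bounded. Pass to a subsequence along which they converge to $\bar P_j,\bar P_j^u,\bar a_j,\bar b_j,\bar e_j,\bar f_j,\bar\xi_j,\rho_j$, respectively. Arrange also that the $H_j$ converge, keeping the same notation, and that $\sqrt{pV}\to\zeta\in[0,\infty]$. The limiting $H_j$ satisfy (4).

Since $\tau_j<\Lambda$, one has $E_j/p\to0$ and $\|\bar a_j\|=\|\bar b_j\|$. The factor in Step 4 of Algorithm 1 tends to one, and the disturbances vanish in the above scaling. Also, $H_jP_j^uH_j^T\le I$. Hence, for $1\le j\le N$,

$$\bar P_{j-1}=\bar P_j^u+\bar a_j\bar a_j^T,\qquad \bar P_j=\bar P_j^u+\bar b_j\bar b_j^T,\qquad \bar P_j^uH_j^T=0, \tag{A2}$$

$$\bar f_j=\bar e_{j-1}-\rho_j\bar a_j=\bar e_j-\rho_j\bar b_j,\qquad \bar e_{j-1}=\bar P_{j-1}\bar\xi_j,\qquad \bar\xi_j^T\bar e_{j-1}=1. \tag{A3}$$

Before the limit, $u_j^T\xi_j=r_j-\nu_j^TS_j^{-1}v_j$, so $|a_j^T\xi_j-\sqrt{r_j}|\le\|v_j\|$. Consequently,

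$$\bar a_j^T\bar\xi_j=\rho_j,\qquad \bar f_j=\bar P_j^u\bar\xi_j,\qquad \bar\xi_j^T\bar f_j=1-\rho_j^2. \tag{A4}$$

For $j<N$, equations (A2)–(A4) give

$$\|\bar\xi_{j+1}-\bar\xi_j\|^2_{\bar P_j^u}+(\bar b_j^T\bar\xi_{j+1}-\rho_j)^2=\|\bar\xi_{j+1}\|^2_{\bar P_j}-2\bar\xi_{j+1}^T\bar e_j+1=0.$$

Therefore,

$$\bar b_j^T\bar\xi_{j+1}=\rho_j. \tag{A5}$$

Finally, $x_j\in\mathcal M$ implies $\|d_j\|\le\|f_j\|$, so that

$$\rho_j\|\bar a_j\|=\rho_j\|\bar b_j\|\le\|\bar f_j\|. \tag{A6}$$

It remains to show that no such limiting system exists.

*Step 2: the case $\zeta=\infty$.* Let $Z$ be the orthogonal projector onto $\ker D$. Since $\hat x_{j-1}+Zu_j\in\mathcal M$, one has $\|d_j\|\le\|(I-Z)u_j\|$, and hence $\|Za_j\|^2\le\tau_j$. Also $Zb_j=0$, because $b_j$ is normal to $\mathcal M$. Thus $Z\bar a_j=Z\bar b_j=0$, and (A2) gives $Z\bar P_0H_j^T=0$ for every $j$. By (4), $Z\bar P_0=0$, and so $Z\bar e_0=0$. The set $(I-Z)\mathcal M$ is bounded, so $(I-Z)\bar e_0=0$ as well. This contradicts $\bar\xi_1^T\bar e_0=1$.

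*Step 3: geometry for finite $\zeta$.* After translating along $\ker D$ and passing to a further subsequence, all the $x_j$ converge to a single point $x\in\mathcal M$. The estimates $\hat x_j$ and $\hat x_j^u$ converge to $z_j=x-\zeta\bar e_j$ and $z_j^u=x-\zeta\bar f_j$, where

$$z_j^u=z_{j-1}+\zeta\rho_j\bar a_j=z_j+\zeta\rho_j\bar b_j. \tag{A7}$$

The point $z_j$ is nearest to $z_j^u$ in $\mathcal M$, and $\bar b_j$ is normal at $z_j$. Because $\|\bar a_j\|=\|\bar b_j\|$, the point $z_{j-1}$ is also nearest to $z_j^u$.

Call step $j$ a *jump* if $z_j\ne z_{j-1}$. At a jump, $\zeta\rho_j>0$. If step $j$ is not a jump, then $\bar a_j=\bar b_j$. This follows from (A7) when $\zeta\rho_j>0$, and from Proposition 2 when $\zeta\rho_j=0$, since then $u_j\to0$. In all cases, $\bar a_j$ is normal at $z_{j-1}$.

Suppose that none of the steps $1,\dots,L$ is a jump. Let $\hat n=\hat n(z_0)$ and $\Pi=I-\hat n\hat n^T$. By (A2), $\Pi\bar P_0H_j^T=0$ for $j\le L$. Hence $\Pi\bar P_0=0$, and $\bar P_0$ is a multiple of $\hat n\hat n^T$. So is each $\bar P_j^u$, since $0\le\bar P_j^u\le\bar P_0$ for $j\le L$. By (4), $H_j\hat n\ne0$ for some $j\le L$. For this $j$, (A2) forces $\bar P_j^u=0$, and (A4) gives $\bar f_j=0$. Then (A6) and (A3) give $\bar e_{j-1}=0$, contradicting $\bar\xi_j^T\bar e_{j-1}=1$.

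*Step 4: a jump at some $j\le L$.* Set $z_*=z_j^u$, $B=\bar P_j^u$ and $\rho=\rho_j>0$. The point $z_*$ has at least two nearest points in $\mathcal M$, so $z_*\notin\mathcal M$.

Let $z$ be any nearest point to $z_*$. By the equality case of the triangle inequality, $z$ is the only nearest point to $z+t(z_*-z)$ for $0\le t<1$. Moreover, $z$ is not a nearest point to $z+t(z_*-z)$ for any $t>1$. Otherwise, the same fact would make $z$ the only nearest point to $z_*$.

It is claimed that, for $j\le i<j+L$, the point $z_i$ is nearest to $z_*$ and

$$\bar P_i=B+g_ig_i^T,\qquad g_i^T\bar\xi_{i+1}=\rho,\qquad\text{where}\quad g_i=\frac{z_*-z_i}{\zeta\rho}. \tag{A8}$$

For $i=j$, this follows from (A2), (A5) and (A7). Assume that it holds for $i$. The vectors $\bar a_{i+1}$ and $g_i\ne0$ are both normal at $z_i$, so $\bar a_{i+1}=\theta g_i$ for a scalar $\theta$. By (A4) and (A8), $\rho_{i+1}=\theta\rho$. Thus $\theta\ge0$ and

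$$z_{i+1}^u=z_i+\theta^2(z_*-z_i).$$

Since $z_i$ is nearest to $z_{i+1}^u$, it follows that $\theta\le1$. Therefore $\bar P_{i+1}^u=B+(1-\theta^2)g_ig_i^T\ge B$, and (A2) gives

$$BH_{i+1}^T=0. \tag{A9}$$

To continue the induction when $i+1<j+L$, there are two cases.

If $\theta<1$, the nearest point to $z_{i+1}^u$ is unique, so step $i+1$ is not a jump. Then $\bar P_{i+1}=\bar P_i$, $\bar e_{i+1}=\bar e_i$ and $g_{i+1}=g_i$. Hence $\bar P_i(\bar\xi_{i+2}-\bar\xi_{i+1})=0$. Since $g_ig_i^T\le\bar P_i$, this gives $g_i^T\bar\xi_{i+2}=\rho$.

If $\theta=1$, then $z_{i+1}^u=z_*$, $\bar P_{i+1}^u=B$, $\rho_{i+1}=\rho$ and $g_{i+1}=\bar b_{i+1}$. The claim for $i+1$ follows from (A2) and (A5).

Thus (A9) holds for $L$ consecutive measurements, and (4) gives $B=0$. By (A4), $\bar f_j=0$, so that $z_*=x\in\mathcal M$. This contradiction completes the proof.

### 4. Proof of Theorem 1

By Proposition 1, $V_k$ is non-increasing, and it may be assumed to stay positive. Let $\mu=Nn\bar q$ and fix $\Lambda\ge6\mu$. For large integers $J$, (A1) shows that $p=3\mu J$ bounds both $\sum_{j\le2JN}\tau_j$ and $\operatorname{tr}P_k$ for $k\le2JN$. Of the $J$ consecutive windows between $JN$ and $2JN$, at most half can therefore satisfy the first alternative in (9). It follows that

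$$V_{2JN}\le e^{-\Lambda/(6\mu)}V_{JN}\qquad\text{for all large }J.$$

Since $\Lambda$ is arbitrary, $V_k$ decays faster than every power of $k$. So do $\|e_k\|$ and $\|u_k\|$, because $\|e_k\|^2\le V_k\operatorname{tr}P_k$ and $\|u_k\|^2\le V_{k-1}\operatorname{tr}P_k^-$.

The rate is now obtained. All indices below are large, so that $\operatorname{tr}P_k^-$ and $\sum_{j\le k}\tau_j$ are at most $2n\bar qk$. The constants then depend only on the system constants.

Let $x$ be the true state, $\Pi=I-\hat n(x)\hat n(x)^T$ and $\Gamma_j=K_jS_jK_j^T$. Since $b_j$ is normal at $\hat x_j$, one has $\|\Pi b_j\|\le C\|e_j\|\sqrt j\le1$. Proposition 2 then gives $\|\Pi a_j\|\le\sqrt{2\tau_j}+1$, and hence $\|\Pi\Gamma_j\Pi\|\le C(1+\tau_j)$. Consequently,

$$\|\Pi P_j^-H_j^T\|^2\le\|\Pi\Gamma_j\Pi\|\,\|S_j\|\le Cj(1+\tau_j),$$

$$\|\Pi(P_j-P_{j-1})\|^2=\|\Pi(Q_j-\Gamma_j+b_jb_j^T)\|^2\le Cj(1+\tau_j).$$

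Set $\bar\tau_k=\tau_{k+1}+\dots+\tau_{k+L}$. The last two bounds give $\|\Pi P_kH_j^T\|^2\le Ck(1+\bar\tau_k)$ for $k<j\le k+L$. By (4),

$$\|\Pi P_k\|^2\le Ck(1+\bar\tau_k). \tag{A10}$$

By (5), $\|e_k\|\le2\|\Pi e_k\|$. Since $e_k=P_{k+1}^-\xi_{k+1}$, one obtains

$$V_{k+1}^-\le\|e_k\|\,\|\xi_{k+1}\|\le C\sqrt{k(1+\bar\tau_k)}\,\|\xi_{k+1}\|^2.$$

On the other hand, (6) gives $V_k-V_{k+1}^-\ge q\|\xi_{k+1}\|^2$. Therefore,

$$V_{k+1}\le V_k\Big/\Big(1+\frac{c}{\sqrt{k(1+\bar\tau_k)}}\Big).$$

The sum of $\bar\tau_k$ over $J\le k<2J$ is at most $CJ$, so at least half of these terms are at most $2C$. Thus $V_{2J}\le e^{-c\sqrt J}V_J$. The theorem follows from $\|e_k\|^2\le V_k\operatorname{tr}P_k$, after decreasing $c$.

### 5. Proof of Theorem 2

With a non-zero scalar residual, $E_k=0$. By (8), $a_k-b_k$ is orthogonal to $\hat x_k+\hat x_{k-1}$. Hence,

$$|(x^Ta_k)^2-(x^Tb_k)^2|\le Ck(\|e_k\|+\|e_{k-1}\|),$$

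which is summable by Theorem 1. Therefore, $t_k=x^TP_kx\ge qk-C$.

Let $\sigma_k=\operatorname{tr}P_k-t_k=\operatorname{tr}(\Pi P_k)$. Then $\sigma_k\le\sigma_{k-1}+C-\tau_k$, and (A10) gives

$$\sigma_{k+L}\le\sigma_k+C-c\,\sigma_k^2/k.$$

By induction, $\sigma_k=O(\sqrt k)$. It follows that $\tau_k=O(\sqrt k)$, that $P_k/t_k\to xx^T$, and that $S_k\ge ck$ for large $k$.

For part 1, equation (8) and Proposition 2 give, for large $k$,

$$\|e_k-e_{k-1}\|^2\le2\tau_k\nu_k^2/S_k\le C(\tau_k/k)\|e_{k-1}\|^2.$$

Thus $\|e_k\|\ge(1-C\sqrt{\tau_k/k})\|e_{k-1}\|$, where $\tau_k/k\to0$, and $e_k\ne0$ because $\nu_{k+1}\ne0$. Since $\sum_{j\le k}\tau_j=O(k)$, the Cauchy–Schwarz inequality on dyadic blocks gives $\sum_{j\le k}\sqrt{\tau_j/j}=O(\sqrt k)$. Part 1 follows by taking the product.

For part 2, starting at time $k_0$, move the state along a great circle in $J$ equal steps, to a point at distance $h_0/(2\sqrt\beta)$ from $x$. The energy is $O(1/J)$, and $J$ is fixed so that it is below $\eta/2$. Perturb each of these states slightly along the sphere, so that no residual vanishes. Throughout the motion, $H_jx_j/(H_jx)\in[1/4,2]$.

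Now let $k_0\to\infty$, and write $t=t_{k_0}$. It is shown by induction over the $J$ steps that $\hat x_j\to x$ and $P_j/t\to xx^T$. If this holds at step $j-1$, then $K_j-x/(H_jx)\to0$, and so

$$\hat x_j^u-\frac{H_jx_j}{H_jx}\,x\to0.$$

Hence $\hat x_j\to x$. Let $\Pi'=I-\hat x_{j-1}\hat x_{j-1}^T$. Since $\hat x_j^u$ is bounded away from zero and makes an acute angle with $\hat x_{j-1}$, one has $\|\hat x_j-\hat x_{j-1}\|\le C\|\Pi'u_j\|$. Because $a_j=\pm P_j^-H_j^T/\sqrt{S_j}$, it follows that

$$\|a_j-b_j\|\le C\|\Pi'a_j\|=o(\sqrt t).$$

Then (8) gives $P_j/t\to xx^T$, completing the induction. The estimate therefore remains arbitrarily close to $x$ while the state moves away, which proves part 2.

### 6. Proof of Theorem 3

Let $\mu=Nn\bar q$, and take $T_*=p_*$ from Proposition 3 with $\Lambda=2\mu+2$. Define

$$Y_k=V_k\exp(\operatorname{tr}P_k/T),\qquad \bar\varepsilon_k=\sum_{j=k+1}^{k+N}\varepsilon_j,$$

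so that $V_k\le Y_k\le3V_k$. By Proposition 1 and (A1), for $0\le i\le N$,

$$V_{k+i}\le e^{\mu/T}(V_k+\bar\varepsilon_k),\qquad \operatorname{tr}P_{k+N}\le\operatorname{tr}P_k+\mu-\sum_{j=k+1}^{k+N}\tau_j. \tag{A11}$$

Suppose that $V_k>T^2\bar\varepsilon_k$, and apply Proposition 3 with $p=T$. The first alternative in (9) gives $Y_{k+N}\le e^{(2\mu+1-\Lambda)/T}Y_k$, and the second gives $Y_{k+N}\le e^{(\mu-\Lambda)/T}Y_k$. If instead $V_k\le T^2\bar\varepsilon_k$, then (A11) gives $Y_{k+N}\le C\bar\varepsilon_k$. In every case,

$$Y_{k+N}\le e^{-1/T}Y_k+C\bar\varepsilon_k.$$

Iterate this inequality over complete windows. For the remaining steps, use the first bound in (A11), in which only the disturbances up to time $k+i$ are needed. This proves the upper bound in (10), with $\gamma=e^{-1/(NT)}$. The lower bound follows from $P_k\le TI$.

### 7. Proof of Theorem 4

Since $(P_k^u)^{-1}=(P_k^-)^{-1}+H_k^TR_k^{-1}H_k$, one has

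$$(q^{-1}+\beta)^{-1}I\le P_k^u\le\alpha^{-1}I.$$

The unconstrained error is $x_k-\hat x_k^u=P_k^u(\xi_k-H_k^TR_k^{-1}v_k)$. Because $x_k\in\mathcal M_k$, the projection at most doubles its norm. Together with $P_k\ge P_k^u$, this gives

$$V_k+\|e_k\|^2\le C(\|\xi_k\|^2+\varepsilon_k).$$

By Proposition 1,

$$q\|\xi_k\|^2\le2\|w_k-Q_k\xi_k\|^2_{Q_k^{-1}}+2\varepsilon_k\le2(V_{k-1}-V_k)+4\varepsilon_k.$$

Hence $V_k+\|e_k\|^2\le C_1(V_{k-1}-V_k)+C_2\varepsilon_k$ for positive constants $C_1,C_2$. Both claims follow, with $\gamma=C_1/(1+C_1)$.

### 8. Proof of Proposition 4

Write $\hat x_{k-1}=[\sin\theta\ \ {-\cos\theta}]^T$ and $z=[\sin\phi\ \ {-\cos\phi}]^T$. If $P_{k-1}\hat x_{k-1}=0$, then the prior weight in (12) has radial eigenvalue $\omega=1/(1+\delta_k)\in[1/2,1]$ and tangential eigenvalue $\omega'\in[0,1]$. The cost is

$$F(\phi,\theta)=\omega'\sin^2(\phi-\theta)+\omega(1-\cos(\phi-\theta))^2+\sin^2\phi+\tfrac14(1+\cos\phi)^2.$$

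With $s=\cos\phi$,

$$F(\phi,0)-F(0,0)=(1-s)\left[(1+\omega')(1+s)+\omega(1-s)-\tfrac14(3+s)\right]\ge\tfrac12(1-s),$$

since the bracket is affine in $s$ and is at least $1/2$ at $s=\pm1$. The global minimizer is therefore near zero when $\theta$ is small, uniformly in $\omega$ and $\omega'$.

At the origin, $F_{\phi\phi}=2\omega'+1$ and $F_{\phi\theta}=-2\omega'$. By the implicit function theorem, the minimizer satisfies

$$\frac{d\phi}{d\theta}(0)=\frac{2\omega'}{2\omega'+1}\le\frac23.$$

By compactness of the parameter range, there is a $\theta_*>0$ such that $|\phi|\le\frac34|\theta|$ whenever $|\theta|\le\theta_*$.

If $P_0$ and the initial angle are small enough, the cost at the first step is a small perturbation of $F(\phi,0)$, so the first estimate lies in this interval. From then on $P_k\hat x_k=0$, and the angle contracts to zero at every step. Hence $\hat x_k\to-x$ exponentially.

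## REFERENCES

[1] Springmann, J.C., Cutler, J.W., "Optimization of Directional Sensor Orientation with Application to Sun Sensing," *Journal of Guidance, Control and Dynamics*, Vol. 37, No. 3, 2014, pp. 828–837.

[2] Zanetti, R., Majji, M., Bishop, R., Mortari, D., "Norm-Constrained Kalman Filtering," *Journal of Guidance, Control and Dynamics*, Vol. 32, No. 5, 2009, pp. 1458–1465.

[3] Wang, D., Li, M., Huang, X., Li, J., "Kalman Filtering for a Quadratic Form State Equality Constraint," *Journal of Guidance, Control and Dynamics*, Vol. 37, No. 3, 2014, pp. 951–957.

[4] Forbes, J.R., de Ruiter, A.H.J., Zlotnik, D.E., "Continuous-Time Norm-Constrained Kalman Filtering," *Automatica*, Vol. 50, No. 10, 2014, pp. 2546–2554.

[5] de Ruiter, A.H.J., "Quadratically Constrained Least Squares with Aerospace Applications," *Journal of Guidance, Control and Dynamics*, Vol. 39, 2016.

[6] Deyst, J.J., Price, C.F., "Conditions for Asymptotic Stability of the Discrete Minimum-Variance Linear Estimator," *IEEE Transactions on Automatic Control*, Vol. 13, No. 6, 1968, pp. 702–705.

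[7] Goodwin, G.C., Sin, K.S., *Adaptive Filtering, Prediction and Control*, Prentice-Hall, Englewood Cliffs, NJ, 1984.

[8] Özbek, L., Köksal Babacan, E., Efe, M., "Stochastic Stability of the Discrete-Time Constrained Extended Kalman Filter," *Turkish Journal of Electrical Engineering and Computer Sciences*, Vol. 18, No. 2, 2010. doi: 10.3906/elk-0812-17

[9] Batista, P., Silvestre, C., Oliveira, P., "A GES Attitude Observer with Single Vector Observations," *Automatica*, Vol. 48, No. 2, 2012, pp. 388–395.

[10] Melis, A., Berkane, S., Mahony, R., Hamel, T., "Complementary Filtering on SO(3) for Attitude Estimation with Scalar Measurements," arXiv:2604.08099, 2026.

[11] Bhat, S.P., Bernstein, D.S., "A Topological Obstruction to Continuous Global Stabilization of Rotational Motion and the Unwinding Phenomenon," *Systems & Control Letters*, Vol. 39, No. 1, 2000, pp. 63–70.

[12] Gander, W., "Least Squares with a Quadratic Constraint," *Numerische Mathematik*, Vol. 36, 1981, pp. 291–307.

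[13] Bertsekas, D.P., Rhodes, I.B., "Recursive State Estimation for a Set-Membership Description of Uncertainty," *IEEE Transactions on Automatic Control*, Vol. 16, No. 2, 1971, pp. 117–128.

[14] Rawlings, J.B., Quah, T., Müller, M.A., "On Asymptotic Stability of the Time-Varying Kalman Filter for Unstabilizable Linear Systems: An Optimization Perspective," arXiv:2609.18925, 2026.

[15] Schmidt, S.F., "Application of State-Space Methods to Navigation Problems," *Advances in Control Systems*, Vol. 3, 1966, pp. 293–340.
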